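\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\textit{Proof:}}{\hfill$\square$\par\medskip}

\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Laff}{\mathcal{L}_{\mathrm{aff}}}
\newcommand{\Ltab}{\mathcal{L}_{\mathrm{tab}}}

\title{\LARGE \bf The data-rate theorem under a time-invariant prefix constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic-Gaussian (LQG) control when every feedback codeword must come from one fixed prefix-free list. We determine the infimum of the average bitrates at which the control cost can be finite. For every stabilizable plant that is not open-loop stable, it is an explicit function of $R_0$, the sum of $\log_2|\lambda|$ over the unstable poles. It equals $R_0$ when $R_0\ge2$ or $R_0\in\{3/2,7/4,15/8,\dots\}$, and is larger otherwise. We then restrict the decoder to a fixed table followed by a stable linear filter. For almost every plant with $R_0>0$, the threshold is a second explicit function of $R_0$, and a static quantizer with a lookup table approaches it. For an exponentially unstable scalar plant, this second formula fails exactly when the pole is a root of a nonzero polynomial with coefficients $0,\pm1$.
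\end{abstract}

\section{Introduction}
A sensor observes an $m$-dimensional linear plant driven by Gaussian noise. Once per timestep it sends a binary codeword to a remote controller over an error-free channel. Cuvelier, Tanaka, and Heath \cite{source} require all of these codewords to lie in a single prefix-free list, so that any user of the medium who holds the list can tell where a message ends. Under this \emph{time-invariant} (TI) prefix constraint, they meet any feasible LQG cost within about $1+1.26m$ bits of a directed information lower bound.

That lower bound also holds for codes that change at every timestep, so it cannot show whether time invariance has a price. We ask for the price in the most basic task, that of keeping the cost finite. If the code may vary, the data-rate theorem \cite{nair} says that the threshold bitrate is $R_0=\sum_{|\lambda|>1}\log_2|\lambda|$, summed over the poles. Is this still true when the list is fixed? And is it true when, as in \cite{source}, each codeword also has a fixed numerical value that drives a linear filter?

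Both answers change at two bits per timestep. Theorem~\ref{thm:ti} gives the threshold $\psi(R_0)$ under the TI constraint for every stabilizable plant that is not open-loop stable. Below two bits, $\psi$ consists of infinitely many arcs, each arising from a truncated unary code. It jumps from $1$ to about $1.227$ at $R_0=1$. From two bits on, time invariance is free. Corollary~\ref{cor:gamma} turns this into a stronger lower bound at finite control cost.

Theorem~\ref{thm:aff} treats decoders of the kind used in \cite{source}, with an arbitrary encoder. When $R_0>0$ they need at least $\chi(R_0)$ bits, where $\chi$ arises from the infinite unary code. Call a pole \emph{resonant} if it is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. If the poles outside the unit circle are nonresonant and have geometric multiplicity one, then $\chi(R_0)$ is approached with no dither, no clock, and no memory at either end. In particular, almost every plant with $R_0\ge2$ can be stabilized arbitrarily near the data-rate limit by an actuator that is only a lookup table. Theorem~\ref{thm:res} shows that the arithmetic condition cannot be dropped. For example, a scalar plant whose pole is the golden ratio needs strictly more than $\chi(R_0)$ bits with such a decoder.

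\subsection{Related Work}
The directed information bound for prefix-free feedback originates in \cite{silva}. It was computed for multivariable plants in \cite{sdp} and extended to shared randomness in \cite{letter}. The upper bounds of \cite{tanaka,kh,atay} use time-varying codes and exceed it by a term that grows with the dimension or with the rate. The TI constraint was suggested in \cite{letter} and met, with similar gaps, in \cite{jsait,source}. We know of no earlier lower bound of this kind that uses time invariance, and no exact threshold under it.

Nair and Evans \cite{nair} proved the data-rate theorem for mean-square stability. They also showed that a static quantizer with finitely many levels fails under unbounded noise. We use their entropy power argument, their adaptive scaling, and a form of their Lyapunov function. For scalar plants and a fixed finite alphabet, the exact number of symbols needed was found in \cite{kprs}, where the sensor and controller have memory. Memoryless control has been studied with the density of the quantizer \cite{elia} or a Gaussian mutual information \cite{fox} as the communication cost.

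A lookup table steers the plant by expanding its state in a fixed set of digits. This leads to self-affine measures, where coincidences between expansions reduce entropy \cite{garsia}. Our Lemma~\ref{lem:key} says that nothing else reduces it. On the real line this is a case of the exact overlaps conjecture, which was advanced in \cite{hochman,varju} and recently proved in \cite{openai,kk}. Real diagonal systems are treated in \cite{rr,rapaport}. We need complex poles and Jordan blocks, so we include a proof, but we claim no priority for the lemma. The proof borrows induction on quotients from \cite{rr}, Gaussian smoothing from \cite{bv}, and the use of local variance and repeated self-convolution from \cite{hochman}.

\subsection{Notation}
Random variables are boldface, and $\rv a^t=(\rv a_0,\dots,\rv a_t)$. We write $H$, $h$, and $I$ for entropy, differential entropy, and mutual information. Logarithms are base two except in Section~\ref{sec:proof}. The Euclidean norm is $|\cdot|$, its closed unit ball is $\ball$, and $\|\cdot\|$ is the operator norm. The floor $\lfloor x\rfloor$ is taken coordinatewise. A \emph{list} is a prefix-free set of binary words, and $\ell(a)$ is the length of the word $a$. For a probability mass function (PMF) $p$ on a list, $L(p)=\sum_a p(a)\ell(a)$.

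\section{System Model and Problem Formulation}\label{sec:model}
The plant is
\begin{equation}
\rv x_{t+1}=A\rv x_t+B\rv u_t+\rv w_t,\qquad \rv x_t\in\R^m,
\end{equation}
with $(A,B)$ stabilizable. The $\rv w_t$ are IID $\mathcal N(0,W)$ with $W\succ0$, and $\rv x_0$ is Gaussian. Both ends see an IID dither $\{\rv d_t\}$. The initial state, noise, and dither are independent. The encoder chooses a word $\rv a_t$ given $(\rv x^t,\rv a^{t-1},\rv d^t)$, and the decoder chooses $\rv u_t$ given $(\rv a^t,\rv d^t,\rv u^{t-1})$. Either may randomize. The TI constraint requires that one list $\cC$ contain every $\rv a_t$ almost surely.

The \emph{rate} of a policy is $\limsup_T\frac1T\sum_{t<T}\E\ell(\rv a_t)$. Equivalently it is $\limsup_TL(\bar p_T)$, where $\bar p_T$ is the average of the PMFs of $\rv a_0,\dots,\rv a_{T-1}$. Fix $\Phi\succ0$ and $Q\succeq0$ with $(A,Q)$ detectable. Let $\mathcal L(\gamma)$ be the infimum of the rates of TI policies with
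\[
\limsup_T\frac1T\sum_{t<T}\E\big[\rv x_{t+1}^{\mathrm T}Q\rv x_{t+1}+\rv u_t^{\mathrm T}\Phi\rv u_t\big]\le\gamma .
\]
Say that $\{\rv y_t\}$ is \emph{bounded on average} if $\sum_{t<T}\E|\rv y_t|^2=O(T)$. The cost is finite exactly when the state and input are bounded on average, and we then call the policy \emph{stabilizing}. Thus $\mathcal L_\infty=\lim_{\gamma\to\infty}\mathcal L(\gamma)$ is the infimum of the rates of stabilizing TI policies.

A decoder is \emph{affine} if
\begin{equation}\label{eq:affine}
\rv\eta_t=A_c\rv\eta_{t-1}+\phi(\rv a_t)+\rv\delta_t,\qquad \rv u_t=K\rv\eta_t,
\end{equation}
where $\rv\eta_{-1}=0$, $A_c$ is Schur stable, $\phi$ is a fixed table of vectors, and $\rv\delta_t$ is a function of $\rv d^t$. The dimension of $\rv\eta_t$ is arbitrary but finite. For such a decoder, stabilization also requires $\{\rv\eta_t\}$ to be bounded on average. The decoder of \cite{source} is affine: $\rv\eta_t$ is its state estimate, $A_c=A+BK$, and $\phi(\rv a_t)+\rv\delta_t$ is the Kalman gain times the quantizer output minus the dither. A \emph{lookup table} is the special case $\rv u_t=\phi(\rv a_t)$. Let $\Laff$ and $\Ltab$ be the infima of stabilizing rates for these two classes, with no restriction on the encoder. Then $\mathcal L_\infty\le\Laff\le\Ltab$.

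If $A$ is Schur stable, the empty word suffices, so we assume that it is not. The component of the state belonging to poles with $|\lambda|<1$ is bounded on average whenever the input is. Our encoders ignore this component, and our converses use only the dynamics of the other one. In the proofs we may therefore assume that all poles have $|\lambda|\ge1$. Then $(A,B)$ is controllable, $|\det A|=2^{R_0}$, and $\|A^{-n}\|$ grows at most polynomially in $n$.

\section{Minimum Bitrate Under the TI Constraint}
For a list $\cC$ and $r\ge0$, define
\begin{align*}
\Lambda_\cC(r)&=\inf\{L(p): p\text{ a PMF on }\cC,\ H(p)>r\},\\
\psi(r)&=\inf\nolimits_\cC\Lambda_\cC(r),
\end{align*}
with $\inf\emptyset=\infty$. Let $Z_\cC(z)=\sum_{a\in\cC}z^{\ell(a)}$. For $0<z<1$, the Gibbs inequality gives
\begin{equation}\label{eq:gibbs}
H(p)\le L(p)\log(1/z)+\log Z_\cC(z),
\end{equation}
with equality when $p(a)\propto z^{\ell(a)}$.

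The truncated unary list with $N\ge2$ words is $\mathcal U_N=\{0,10,\dots,1^{N-2}0,1^{N-1}\}$. Let $\mathcal U_1$ consist of the empty word, and abbreviate $\Lambda_N=\Lambda_{\mathcal U_N}$. The corresponding sum is
\begin{equation}\label{eq:ZN}
Z_N(z)=1-(1-2z)\sum\nolimits_{j=0}^{N-2}z^j .
\end{equation}
For $N\ge3$, the entropy of the PMF $z^{\ell(a)}/Z_N(z)$ increases continuously from $0$ to $\log N$ as $z$ runs over $(0,1]$. At $z=1/2$ it equals $\rho_N=2-2^{2-N}$. By (\ref{eq:gibbs}), for $0<r<\log N$,
\begin{equation}\label{eq:arc}
\Lambda_N(r)=\frac{r-\log Z_N(z)}{\log(1/z)},
\end{equation}
where $z$ is the parameter at which this entropy is $r$. For $r\ge\log N$ we have $\Lambda_N(r)=\infty$.

Finally, for $0\le r<2$ let $\chi(r)$ be the solution $L\in[1,2)$ of
\begin{equation}
L\log L-(L-1)\log(L-1)=r,
\end{equation}
and let $\chi(r)=r$ for $r\ge2$. The left side is the entropy of the geometric PMF with mean length $L$ on the unary list $\{0,10,110,\dots\}$. The difference $\chi(r)-r$ decreases strictly from $1$ to $0$ on $[0,2]$. For $r>0$, putting $z_r=\min\{1-1/\chi(r),1/2\}$ gives
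\begin{equation}\label{eq:chi}
r=\chi(r)\log\frac1{z_r}+\log\frac{z_r}{1-z_r}.
\end{equation}

\begin{table}[t]
\centering
\caption{The two thresholds, in bits per timestep}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$R_0$ & $0.5$ & $1$ & $1.25$ & $1.5$ & $\ge2$\\ \hline\hline
$\psi(R_0)$ & $1$ & $1.227$ & $1.333$ & $1.5$ & $R_0$\\ \hline
$\chi(R_0)$ & $1.105$ & $1.294$ & $1.423$ & $1.581$ & $R_0$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:lists}
1) If $\cC$ is infinite, then $Z_\cC(z)\le z/(1-z)$ for $0<z\le1/2$, and $\Lambda_\cC\ge\chi$.

2) For $r\ge0$ and $\epsilon>0$ there is a PMF $p$ on a finite list $\cC_0$ with $H(p)>r$ and $L(p)\le\chi(r)+\epsilon$, and a word $e\notin\cC_0$ such that $\cC_0\cup\{e\}$ is a list.

3) We have $\psi(r)=1$ for $r<1$ and $\psi(r)=r$ for $r\ge2$. For $N\ge2$ and $\rho_N\le r<\rho_{N+1}$,
\begin{equation}\label{eq:psi}
\psi(r)=\min\{\Lambda_N(r),\Lambda_{N+1}(r)\}.
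\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the set of proper prefixes of words of $\cC$, and let $Y(z)=\sum_{a\in\mathcal P}z^{\ell(a)}$. Every nonempty word of the disjoint union $\mathcal P\cup\cC$ extends a word of $\mathcal P$ by one bit. Hence $Z_\cC\le1-(1-2z)Y$ for $z<1/2$.

Call $\cC$ \emph{wide} if $\mathcal P$ is infinite or contains two words of the same length $j$. In the first case $Y\ge1/(1-z)$. In the second case the same holds, because $Y\ge1+z+\dots+z^{j-1}+2z^j$ and $z^j\ge z^{j+1}/(1-z)$. So a wide list has $Z_\cC(z)\le z/(1-z)$ for $z<1/2$, and also at $z=1/2$ by the Kraft inequality. Infinite lists are wide, so (\ref{eq:gibbs}) and (\ref{eq:chi}) prove 1). The case $r=0$ is immediate.

For 2) with $r<2$, take a geometric PMF on the unary list with mean slightly above $\chi(r)$. For $r\ge2$, replace the unary word of length $i$ by all of its $j$-bit extensions. The PMF $2^{-\ell(a)}$ on the new list has entropy and mean length $2+j2^{-i}$, and these numbers are dense in $[2,\infty)$. In both cases, restrict to a large finite set, renormalize, and let $e$ be an omitted word.

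The claim in 3) for $r<1$ is immediate, and for $r\ge2$ it follows from 2) and the Kraft inequality. Let $\rho_N\le r<\rho_{N+1}$ with $N\ge2$. If $\cC$ is not wide, then $\mathcal P$ is a finite path, so the lengths in $\cC$ are among those of some $\mathcal U_M$, with multiplicity. It therefore suffices to compare wide lists and the $\mathcal U_M$.

The parameter in (\ref{eq:arc}) for $\mathcal U_{N+1}$ has $z<1/2$. At this $z$, wide lists and all $\mathcal U_M$ with $M>N+1$ have $Z_\cC(z)\le Z_{N+1}(z)$ by (\ref{eq:ZN}). By (\ref{eq:gibbs}), none of them improves on $\Lambda_{N+1}(r)$. Now let $M<N$. If $r\ge\log N$, then $\Lambda_M(r)=\infty$. Otherwise $N\ge3$, and the parameter for $\mathcal U_N$ has $z\ge1/2$. There $Z_M(z)\le Z_N(z)$, so $\Lambda_M(r)\ge\Lambda_N(r)$.
\end{proof}

The next lemma is the converse of \cite{nair}, adapted to time averages. Its strictness matters at $R_0=0$ and $R_0=1$.

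\begin{lemma}\label{lem:conv}
Every stabilizing policy of finite rate has $\liminf_TH(\bar p_T)>R_0$.
\end{lemma}
\begin{proof}
Let $\rv\zeta$ comprise the dither and the decoder's private randomness. For $t\ge1$ put $N_t=2^{2h(\rv x_t|\rv a^{t-1},\rv\zeta)/m}$, and put $N_w=2^{2h(\rv w_0)/m}$. Then $N_w\le N_t\le 2\pi e\,\E|\rv x_t|^2$, so $\sum_{t\le T}N_t=O(T)$. Conditioning on $\rv a_t$ lowers differential entropy by at most $H(\rv a_t)$. Also $\rv u_t$ is a function of $(\rv a^t,\rv\zeta)$, and $\rv w_t$ is independent of $(\rv x_t,\rv a^t,\rv\zeta)$. The conditional entropy power inequality gives
\[
N_{t+1}\ge2^{2(R_0-H(\rv a_t))/m}N_t+N_w .
\]
Since $-\log(1-x)\ge x$, it follows that
\[
\frac2m\big(H(\rv a_t)-R_0\big)\ge\log\frac{N_t}{N_{t+1}}+\frac{N_w}{N_{t+1}} .
\]
Average over $1\le t\le T$. The first term telescopes to $O(T^{-1}\log T)$. The average of the second is bounded away from zero, by Jensen's inequality. Concavity of entropy completes the proof.
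\end{proof}

\begin{theorem}\label{thm:ti}
Assume that $A$ is not Schur stable. For any list $\cC$, the infimum of the rates of stabilizing policies that use $\cC$ is $\Lambda_\cC(R_0)$. Consequently
\begin{equation}
\mathcal L_\infty=\psi(R_0).
\end{equation}
This equals $R_0$ if and only if $R_0\ge2$ or $R_0=2-2^{-j}$ for an integer $j\ge1$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:conv} gives $L(\bar p_T)\ge\Lambda_\cC(R_0)$ for large $T$, which is the converse. For achievability it suffices, by truncation, to approach $L(p)$ for any finitely supported $p$ on $\cC$ with $H(p)>R_0$.

Work in blocks of $n$ timesteps. The first $n-m$ words of a block form a string whose empirical distribution is within $O(1/n)$ of $p$. There are $2^{nH(p)-o(n)}$ such strings, each of total length $nL(p)+O(1)$. During the last $m$ steps the encoder repeats a fixed word, and the decoder uses controllability to add any chosen vector $\rv v_k$ to the state. Earlier inputs in the block are zero. With $\bar A=A^n$ and $\rv y_k=\rv x_{kn}$,
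\[
\rv y_{k+1}=\bar A\rv y_k+\rv v_k+\rv\omega_k ,
\]
where the $\rv\omega_k$ are IID Gaussian. Because $\ball\subset\|A^{-n}\|\bar A\ball$, a volume comparison shows that $\bar A\ball$ has a $1/8$-net $\mathcal N$ of size $2^{nR_0+o(n)}$. For large $n$, one block can thus name any point of $\mathcal N$ or an overflow symbol.

Both ends maintain a scale, starting from $\Delta_0=1$. If $|\rv y_k|\le\Delta_k$, the encoder names $c\in\mathcal N$ with $|\bar A\rv y_k-\Delta_kc|\le\Delta_k/8$. Then $\rv v_k=-\Delta_kc$ and $\Delta_{k+1}=\max\{\Delta_k/2,1\}$. Otherwise it signals overflow, $\rv v_k=0$, and $\Delta_{k+1}=\kappa\Delta_k$ with $\kappa=4\|\bar A\|$.

Let $\beta=4\kappa^2$, choose $q$ with $2^q\ge\beta$, and define
\[
U_k=\Delta_k^2+\beta|\rv y_k|^q\Delta_k^{2-q}.
\]
We use $|y+\omega|^q\le2^q(|y|^q+|\omega|^q)$ and $\Delta_{k+1}\ge1$. Without overflow,
\[
U_{k+1}\le\tfrac14\Delta_k^2+1+\tfrac14\beta2^{-q}\Delta_k^2+\beta2^q|\rv\omega_k|^q .
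\]
With overflow,
\[
U_{k+1}\le\kappa^2\Delta_k^2+\kappa^22^{-q}\beta|\rv y_k|^q\Delta_k^{2-q}+\beta2^q|\rv\omega_k|^q ,
\]
and each of the first two terms is at most $U_k/4$. In both cases $U_{k+1}\le U_k/2+1+\beta2^q|\rv\omega_k|^q$, so $\sup_k\E U_k<\infty$. Since $U_k$ dominates $|\rv y_k|^2$ and $\Delta_k^2$, the policy is stabilizing. Its rate is $L(p)+O(1/n)$.

For the last claim, $L(p)-H(p)$ is the divergence of $p$ from $2^{-\ell(a)}$. So for $N\ge3$ we have $\Lambda_N(r)=r$ only when the parameter in (\ref{eq:arc}) is $1/2$, that is, when $r=\rho_N$. Also $\Lambda_2(r)=\infty$ for $r\ge1$. Now apply Lemma~\ref{lem:lists}.
\end{proof}

Let $\mathcal R(\gamma)$ be the directed information bound of \cite{sdp,source}. It is shown in \cite[Section III]{letter}, in the course of proving $\mathcal L(\gamma)\ge\mathcal R(\gamma)$, that every policy with cost at most $\gamma$ has $\limsup_T\frac1T\sum_{t<T}H(\rv a_t)\ge\mathcal R(\gamma)$. Concavity of entropy and the definition of $\psi$ give the following.

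\begin{corollary}\label{cor:gamma}
$\mathcal L(\gamma)\ge\psi(r)$ whenever $0\le r<\mathcal R(\gamma)$.
\end{corollary}

Letting $r\uparrow\mathcal R(\gamma)$ improves strictly on $\mathcal R(\gamma)$ whenever $\mathcal R(\gamma)$ lies in $(0,2)$ and is not one of $1,3/2,7/4,\dots$.

\section{Achievability with a Lookup Table}
The decoder in Theorem~\ref{thm:ti} counts timesteps and rescales its quantizer. We now remove both abilities. Let $R_*$ be the sum of $\log|\lambda|$ over the nonresonant roots with $|\lambda|>1$ of the \emph{minimal} polynomial of $A$, counted with multiplicity. Thus $R_*=R_0$ exactly when all poles outside the unit circle are nonresonant and have geometric multiplicity one. This holds for Lebesgue almost every $A$. A pole with $|\lambda|>1$ is nonresonant if it is transcendental, rational, or of modulus at least two. For a single-input plant, the multiplicity condition follows from stabilizability.

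We need the following fact, which is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:key}
Let all eigenvalues of $F\in\R^{k\times k}$ have modulus greater than one. Let $\{\rv g_t\}$ be IID on a finite subset of $\R^k$, and put $\rv s_n=\sum_{t=0}^{n-1}F^t\rv g_t$. Suppose that $v^*\rv s_n$ determines $(\rv g_0,\dots,\rv g_{n-1})$ for every $n$ and every left eigenvector $v\in\mathbb C^k$ of $F$. Then
\[
\lim_{n\to\infty}\tfrac1nH(\lfloor\rv s_n\rfloor)=\min\{H(\rv g_0),\log|\det F|\}.
\]
\end{lemma}

After the reduction in Section~\ref{sec:model}, let $\mu$ be the least integer for which $\Omega=[A^{\mu-1}B\ \cdots\ AB\ \ B]$ has rank $m$.

\begin{lemma}\label{lem:table}
For every $\epsilon>0$ there are a list $\cC$, a table $\phi$, and a Borel map $\mathcal Q:\R^m\to\cC$ such that the policy $\rv a_t=\mathcal Q(\rv x_t)$, $\rv u_t=\phi(\rv a_t)$ is stabilizing and has rate at most $\chi(R_*)+\mu(R_0-R_*)+4\epsilon$.
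\end{lemma}
\begin{proof}
The table will contain finitely many \emph{digits}, which carry $R_*$ bits per step, and infinitely many \emph{escape words}, which are used rarely. We first give an encoder that works in blocks and then make it static.

\emph{Digits.} Take $\cC_0$, $p$, and $e$ from Lemma~\ref{lem:lists} with $r=R_*$. Keep one largest real Jordan block of $A$ for each nonresonant real pole or conjugate pair outside the unit circle. This gives a surjection $\Pi:\R^m\to\R^k$ with $\Pi A=F\Pi$ and $|\det F|=2^{R_*}$. The matrix $F$ has finitely many left eigenvectors $v$ up to scale, and controllability gives $v^*\Pi B\ne0$ for each. Choose a real vector $b$ with $v^*\Pi Bb\ne0$ for all of them. Choose real numbers $c_a$, $a\in\cC_0$, that are linearly independent over the countable field generated by the poles.

For two distinct strings in $\cC_0^n$,
\[
\sum\nolimits_t\lambda^t(c_{a_t}-c_{a'_t})=\sum\nolimits_{a\in\cC_0}c_aP_a(\lambda),
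\]
where the polynomials $P_a$ have coefficients in $\{0,\pm1\}$ and are not all zero. This sum is nonzero at every eigenvalue of $F$. So Lemma~\ref{lem:key} applies to $\rv g_t=c_{\rv a_t}\Pi Bb$, with $\rv a_t$ drawn IID from $p$. It gives $H(\lfloor\rv s_n\rfloor)=nR_*+o(n)$.

Let $\mathcal S$ be the set of sums $\sum_{t<n}c_{a_t}A^{n-1-t}Bb$ over strings of total length at most $n(L(p)+\epsilon)$. These strings have probability tending to one, and $\lfloor\rv s_n\rfloor$ takes only $2^{O(n)}$ values. Hence $\Pi\mathcal S$ meets at least $2^{nR_*-o(n)}$ unit lattice cubes. The same is then true of $\mathcal S$, because $\Pi$ is Lipschitz. (If $R_*=0$, take $b=0$; the claim is trivial.)

\emph{Escape words.} The set $\mathcal K=A^{-n}(\mathcal S+\ball)$ has volume at least $2^{-n(R_0-R_*)-o(n)}$, and it lies in a centered ball of radius polynomial in $n$. Its image in the torus $\R^m/\mathbb Z^m$ therefore has measure $\varrho\ge2^{-n(R_0-R_*)-o(n)}$. We cover the torus by random translates, as in \cite{rogers}. Fix an $\|A^n\|^{-1}$-net of the torus with $2^{O(n)}$ points. The probability that $M$ independent uniform translates of $\mathcal K$ miss a given point is at most $\exp(-M\varrho)$, so $M=O(n/\varrho)$ translates can cover the net. This yields $\mathcal E\subset[0,1)^m$ with $\log|\mathcal E|\le n(R_0-R_*)+o(n)$ and
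\begin{equation}\label{eq:cover}
\mathcal E+\mathbb Z^m+A^{-n}(\mathcal S+2\ball)=\R^m .
\end{equation}

Choose the unit of length for states and inputs so large that the noise accumulated over $n'=n+\mu$ steps has second moment at most one. In these units, set $\phi(a)=c_ab$ for $a\in\cC_0$. For each $i\le\mu$, $\tau\in\mathcal E$, and $\nu\in\mathbb Z^m$, form an escape word. It consists of $e$, fixed-length descriptions of $i$ and $\tau$, and a prefix-free description of $\nu$ with $O(\log(2+|\nu|))$ bits. Its table entry is the $i$th input block of $\Omega^\dagger(\tau+\nu)$, where $\Omega^\dagger$ is a right inverse of $\Omega$. Let $\cC$ consist of $\cC_0$ and the escape words.

Given a state $x$, use (\ref{eq:cover}) to find $\tau$, $\nu$, and $\sigma\in\mathcal S$ with
\[
|A^n(A^\mu x+\tau+\nu)+\sigma|\le2 .
\]
Here $|\nu|$ is at most $\|A^\mu\||x|$ plus a polynomial in $n$. Send the $\mu$ escape words for $(\tau,\nu)$, followed by the $n$ digits for $\sigma$. The final state has second moment at most $5$. With $r=L(p)+\epsilon+\mu(R_0-R_*)$, the total length is at most $nr+o(n)+|x|^2$, where the $o(n)$ term is uniform in $x$. The expected sum of $|\rv x_t|^2+|\rv u_t|^2$ over the block is at most $C_n(1+|x|^2)$ for some constant $C_n$.

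\emph{A static encoder.} We use average-cost dynamic programming. Let $c(x,a)=\ell(a)+(|x|^2+|\phi(a)|^2)/C_n$. For Borel $V$ bounded below, define
\[
(\mathcal TV)(x)=\inf_{a\in\cC}\big\{c(x,a)+\E V(Ax+B\phi(a)+\rv w_0)\big\}.
\]
This is Borel because $\cC$ is countable. Put $V_0(x)=2|x|^2$ and $r'=r+\epsilon$. For large $n$, the block encoder shows that $\mathcal T^{n'}V_0\le V_0+n'r'$. Let
\[
V=\min_{0\le j<n'}\big(\mathcal T^jV_0-jr'\big),
\]
so that $-n'r'\le V\le V_0$. Monotonicity of $\mathcal T$ gives
\[
\mathcal TV\le r'+\min_{1\le j\le n'}\big(\mathcal T^jV_0-jr'\big)\le r'+V .
\]
Enumerate $\cC$, and let $\mathcal Q(x)$ be the first word that attains the infimum in $(\mathcal TV)(x)$ to within $\epsilon$. Telescoping along the closed loop,
\[
\sum\nolimits_{t<T}\E\,c(\rv x_t,\rv a_t)\le T(r'+\epsilon)+\E V_0(\rv x_0)+n'r' .
\]
So the policy is stabilizing, with rate at most $r'+\epsilon$.
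\end{proof}

\begin{theorem}\label{thm:aff}
If $R_0>0$, then
\begin{equation}\label{eq:sandwich}
\chi(R_0)\le\Laff\le\chi(R_*)+R_0-R_* .
\end{equation}
In particular $\Laff\le R_0+1$, and $\Laff=R_0$ whenever $R_*\ge2$. If $R_*=R_0>0$, then
\begin{equation}
\Laff=\Ltab=\chi(R_0),
\end{equation}
and this rate is approached by deterministic static quantizers of the state together with lookup tables.
\end{theorem}
\begin{proof}
For the upper bound, choose $K$ so that $A_c=A+BK$ is Schur stable, and use (\ref{eq:affine}) with $\rv\delta_t=0$. The prediction error $\rv e_t=\rv x_t-A_c\rv\eta_{t-1}$ is known to the encoder and obeys
\[
\rv e_{t+1}=A\rv e_t-A\phi(\rv a_t)+\rv w_t .
\]
Apply Lemma~\ref{lem:table} to the pair $(A,-A)$, for which $\mu=1$. Then $\rv e_t$ and $\phi(\rv a_t)$ are bounded on average, and hence so are $\rv\eta_t$, $\rv x_t$, and $\rv u_t$. When $R_*=R_0$, Lemma~\ref{lem:table} applied to $(A,B)$ gives $\Ltab\le\chi(R_0)$.

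For the lower bound, take a stabilizing policy with an affine decoder. Let a subscript or superscript $u$ denote the component of the plant belonging to poles with $|\lambda|>1$. The spectra of $A_u$ and $A_c$ are disjoint, so $A_uY-YA_c=B_uKA_c$ has a solution $Y$. Put $G=B_uK+Y$ and $\tilde{\rv x}_t=\rv x^u_t+Y\rv\eta_{t-1}$. Then
\[
\tilde{\rv x}_{t+1}=A_u\tilde{\rv x}_t+G\phi(\rv a_t)+G\rv\delta_t+\rv w^u_t ,
\]
and $\E|\tilde{\rv x}_T|^2=O(T)$. Iterating,
\begin{equation}\label{eq:unroll}
\tilde{\rv x}_T=\rv S_T+A_u^{T-1}\rv w^u_0+\rv\xi_T ,
\end{equation}
where $\rv S_T=\sum_{t<T}A_u^{T-1-t}G\phi(\rv a_t)$ and $\rv\xi_T$ is independent of $\rv w_0^u$.

Suppose that $\cC$ were finite. Then $A_u^{1-T}\rv S_T$ would be bounded uniformly in $T$. Since $\rv w_0^u$ is a nondegenerate Gaussian, the probability that $|A_u^{1-T}\tilde{\rv x}_T|\le1$ would be bounded away from one. But $A_u^{1-T}\tilde{\rv x}_T\to0$ in mean square. So $\cC$ is infinite, and Theorem~\ref{thm:ti} and Lemma~\ref{lem:lists} show that the rate is at least $\chi(R_0)$.
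\end{proof}

At a resonant pole, different strings of codewords have the same effect on the plant, whatever the table contains. Some of the transmitted bits are then wasted.

\begin{theorem}\label{thm:res}
Let $R_0>0$, and suppose that $P(A_u)=0$ for a nonzero polynomial $P$ with coefficients in $\{0,\pm1\}$. Then $\Laff>\chi(R_0)$.
\end{theorem}
\begin{proof}
Take a stabilizing policy with an affine decoder, list $\cC$, and finite rate $\bar L$. As shown above, $\cC$ is infinite. By (\ref{eq:unroll}),
\begin{align*}
H(\rv S_T)&\ge I(\rv S_T;\rv w_0^u\,|\,\rv\xi_T)\\
&\ge h(A_u^{T-1}\rv w_0^u)-h(\tilde{\rv x}_T)\ge TR_0-O(\log T).
\end{align*}
Let $n=1+\deg P$. Let $a$ and $a'$ be two shortest words of $\cC$, and let $\ell_2$ be the larger of their lengths. Build two strings of $n$ words as follows. In the position multiplied by $A_u^i$, place $(a,a')$, $(a',a)$, or $(a,a)$ according as the $i$th coefficient of $P$ is $1$, $-1$, or $0$. The strings are distinct. They give the same value of $\rv S_n$, because the difference is $P(A_u)G(\phi(a)-\phi(a'))=0$.

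For each possible value of $\rv S_n$, keep one string of least total length that produces it. At least one of our two strings is discarded. So the sum of $z^{\mathrm{length}}$ over the kept strings is at most $Z_\cC(z)^n-z^{n\ell_2}$. Now $\rv S_{jn}$ is a function of $j$ block sums of this form. Apply the Gibbs inequality to each block sum and let $j\to\infty$. For $z\le1/2$ we obtain
\begin{equation}\label{eq:loss}
R_0\le\bar L\log\frac1z+\frac1n\log\big(Z_\cC(z)^n-z^{n\ell_2}\big).
\end{equation}

Let $z_0=z_{R_0}$. By (\ref{eq:chi}), $(R_0-\log z_0)/\log(1/z_0)>\chi(R_0)$. We can therefore fix $z_1<z_0$ and an integer $M$, depending only on $R_0$, such that
\begin{equation}\label{eq:z1}
\frac{R_0-\log(z_1+(2z_1)^M)}{\log(1/z_1)}>\chi(R_0).
\end{equation}
If $\ell_2>M$, the Kraft inequality gives $Z_\cC(z_1)\le z_1+(2z_1)^M$. Then (\ref{eq:loss}) shows that $\bar L$ is at least the left side of (\ref{eq:z1}). If $\ell_2\le M$, use (\ref{eq:loss}) at $z_0$. The argument of its last logarithm is at most $(z_0/(1-z_0))^n-z_0^{nM}$, so (\ref{eq:chi}) again gives $\bar L>\chi(R_0)$. In both cases the margin depends only on $R_0$ and $n$.
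\end{proof}

\begin{corollary}
Suppose that the poles outside the unit circle consist of one simple real pole $\lambda$ or one simple conjugate pair $\lambda,\bar\lambda$. Then $\Ltab=\chi(R_0)$ if and only if $\lambda$ is nonresonant. The same holds for $\Laff$.
\end{corollary}

For scalar plants, $\Laff$ and $\Ltab$ are therefore discontinuous at every resonant pole with $|\lambda|>1$. These poles are dense in $(1,2)$, as one sees by truncating the greedy expansion $1=\sum_{j\ge1}\epsilon_j\lambda^{-j}$ with $\epsilon_j\in\{0,1\}$.

\section{Proof of Lemma \ref{lem:key}}\label{sec:proof}
In this section logarithms are natural. A linear change of coordinates alters $H(\lfloor\rv s_n\rfloor)$ by $O(1)$, so we may assume that $\|F^{-1}\|=1/\lambda_0$ with $\lambda_0>1$. Let $\rv n$ be a standard Gaussian vector independent of everything else. For bounded $\rv y$ define
\[
\cI(\rv y)=I(\rv y;\rv y+\rv n)=h(\rv y+\rv n)-h(\rv n).
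\]
This differs from $H(\lfloor\rv y\rfloor)$ by at most a constant that depends on $k$.

Extend $\{\rv g_t\}$ to all integer times and put $\rv y_n=\sum_{t<n}F^t\rv g_t$. Then $\rv y_n=\rv s_n+\rv y_0$, the vector $\rv y_0$ is bounded and independent of $\rv s_n$, and $F\rv y_n$ has the law of $\rv y_{n+1}$. We have
\[
\cI(\rv y_{n+1})-\cI(\rv y_n)=I(\rv g_0;\rv y_1+F^{-n}\rv n).
\]
The covariance of $F^{-n}\rv n$ decreases with $n$. So these increments are nondecreasing, with a limit $\alpha\le H(\rv g_0)$. Consequently
\begin{align}
H(\lfloor\rv s_n\rfloor)&=n\alpha+o(n),\label{eq:alpha}\\
\cI(\rv y_{n+N})-\cI(\rv y_N)&\le n\alpha\quad\text{for all }n,N\ge0.\label{eq:budget}
\end{align}
Also $\alpha\le\log|\det F|$, because $h(\rv y_0+F^{-n}\rv n)$ is bounded above. We must show that $\alpha$ attains one of its two upper bounds.

Let $f_n$ be the density of $\rv y_n+\rv n$. Convolution does not increase the $L^1$ norm of a derivative. Hence $\|\partial_v^2f_n\|_1\le|v|^2$, and $\|\partial_vf_n\|_1$ decreases with $n$ to a seminorm $\sigma(v)$. Let $\cV=\{v:\sigma(v)=0\}$. The vector $\rv y_n+\rv n$ is distributed as $F^{-1}(\rv y_{n+1}+\rv n)$ plus an independent Gaussian. So $\sigma(F^{-1}v)\le\sigma(v)$, and $\cV$ is $F$-invariant.

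Let $\pi$ be the orthogonal projection onto $\cV^\perp$. Write $F_\cV$ for the restriction of $F$ to $\cV$, and $\bar F$ for the map with $\pi F=\bar F\pi$. Let $\bar\alpha$ be the rate in (\ref{eq:alpha}) for $\bar F$ and $\{\pi\rv g_t\}$.

\begin{lemma}\label{lem:quot}
$\alpha\ge\bar\alpha+\log|\det F_\cV|$.
\end{lemma}
\begin{proof}
Fix $j\ge1$. Since $F^j\rv y_{n-j}$ has the law of $\rv y_n$,
\begin{multline}\label{eq:deficit}
j(\log|\det F|-\alpha)\\
=\lim_{n\to\infty}\big[h(\rv y_n+F^j\rv n)-h(\rv y_n+\rv n)\big].
\end{multline}
Let $\rv n_1$ be another standard Gaussian, and put $\rv n'=F^j(I-\pi)\rv n_1$ and $\rv n''=F^j\pi\rv n_1$. These are independent, and $\rv n'\in\cV$. The bracket in (\ref{eq:deficit}) is at most $h(\rv y_n+\rv n+\rv n'+\rv n'')-h(\rv y_n+\rv n)$, which equals
\[
I(\rv n';\rv y_n+\rv n+\rv n')+I(\rv n'';\rv y_n+\rv n+\rv n'+\rv n'').
\]

Let $J_n$ be the Fisher information matrix of $f_n$. It decreases under convolution, so de Bruijn's identity bounds the first term by $\frac12\mathrm{Tr}(\mathrm{Cov}(\rv n')J_n)$. For $v\in\cV$ let $\rv\rho=\E[v^{\mathrm T}\rv n\,|\,\rv y_n+\rv n]$. Then $\E|\rv\rho|=\|\partial_vf_n\|_1\to0$, while $\E|\rv\rho|^3\le\E|v^{\mathrm T}\rv n|^3$. Hence
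\[
v^{\mathrm T}J_nv=\E\rv\rho^2\le\big(\E|\rv\rho|\,\E|\rv\rho|^3\big)^{1/2}\to0,
\]
and the first term tends to zero.

For $n\ge j$, data processing bounds the second term by its value at $n=j$, which is
\[
h(\rv y_j+\rv n+F^j\rv n_1)-h(\rv y_j+\rv n+\rv n').
\]
The first entropy is at most $j\log|\det F|+O(1)$. By the chain rule, the second is at least $h(\pi\rv y_j+\pi\rv n)+h(\rv n')$, with these entropies taken in $\cV^\perp$ and $\cV$. That sum is $j\bar\alpha+j\log|\det F_\cV|+o(j)$. Substitute in (\ref{eq:deficit}), divide by $j$, and let $j\to\infty$.
\end{proof}

To treat the case $\cV=\{0\}$, we reveal $\rv s_n$ one scale at a time. Fix $n$ and $0<\epsilon<1$. Let $\rv\nu_j$ be IID uniform on $[-\frac12,\frac12]^k$, independent of everything else. Define $\rv o_j=F^j\rv s_n+\epsilon\rv\nu_j$ for $j\ge0$. For $j\ge1$ define
\begin{gather*}
\rv m_j=\E[F^j\rv s_n\,|\,\rv o^{j-1}],\qquad
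\rv\xi_j=(F^j\rv s_n-\rv m_j)/\epsilon,
\end{gather*}
and $v_j=\E|\rv\xi_j|^2$. Given $\rv o_{j-1}$, the vector $F^j\rv s_n$ lies in a convex set of diameter at most $D\epsilon$, where $D=\sqrt k\|F\|$. Thus $|\rv\xi_j|\le D$. The next lemma limits the number of scales at which $v_j$ is appreciable.

\begin{lemma}\label{lem:count}
There is a constant $C_1$, independent of $n$ and $\epsilon$, such that for every integer $M\ge1$
\[
\#\{j\ge1:v_j\ge1/M\}\le C_1n\log(M+1).
\]
\end{lemma}
\begin{proof}
We first record two facts. For bounded $\rv y$ with mean zero,
\begin{equation}\label{eq:lowsnr}
\tfrac12\E|\rv y|^2-\tfrac14\E|\rv y|^4\le\cI(\rv y)\le\tfrac12\E|\rv y|^2 .
\end{equation}
Indeed, let $\rv\Sigma_t=\mathrm{Cov}(\rv y\,|\,\sqrt t\rv y+\rv n)$. Then $\cI(\rv y)=\frac12\int_0^1\E\,\mathrm{Tr}\rv\Sigma_t\,dt$ by \cite{gsv}, and $\frac d{dt}\E\,\mathrm{Tr}\rv\Sigma_t=-\E\,\mathrm{Tr}\rv\Sigma_t^2$ by \cite{pp}. By Jensen's inequality, $0\le\E\,\mathrm{Tr}\rv\Sigma_t^2\le\E|\rv y|^4$.

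Second, let $\Gamma(\rv y)=\cI(F\rv y)-\cI(\rv y)$. Write $\rv n$ as a sum $\rv n_1+\rv n_2$ of independent Gaussians, with $\rv n_1$ distributed as $F^{-1}\rv n$. Then
\[
\Gamma(\rv y)=\log|\det F|-I(\rv n_2;\rv y+\rv n_1+\rv n_2).
\]
Conditioning on a variable independent of $\rv n_2$ can only increase this mutual information. So $\Gamma(\rv y)$ is at least the average of $\Gamma$ over the conditional laws of $\rv y$ given any side information. In particular $\Gamma\ge0$.

Now take $M$ independent copies of $(\rv s_n,\{\rv o_j\})$, and let $\bar{\rv s}$ be the sum of the copies of $\rv s_n$. If $\rv g_0$ takes $d$ values, then a sum of $M$ copies of $\rv g_t$ takes at most $(M+1)^d$ values. Hence $H(\bar{\rv s})\le nd\log(M+1)$. For any $\theta>0$, telescoping gives
\begin{equation}\label{eq:tele}
\sum\nolimits_{j\ge1}\Gamma(\theta F^j\bar{\rv s}/\epsilon)\le nd\log(M+1).
\end{equation}

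Suppose that $v_j\ge1/M$, and let $M'=\lceil1/v_j\rceil\le M$. Condition on $\rv o^{j-1}$ in the first $M'$ copies, and on $\rv s_n$ in the remaining copies. Then $F^j\bar{\rv s}/\epsilon$ minus its conditional mean is a sum $\rv\xi$ of $M'$ independent copies of $\rv\xi_j$. Its second moment $\tau=M'v_j$ lies in $[1,1+D^2]$, and
\[
\E|\rv\xi|^4\le D^2\tau+3\tau^2\le(4D^2+3)\tau .
\]
Apply (\ref{eq:lowsnr}) conditionally and average. Since $|F\rv\xi|\ge\lambda_0|\rv\xi|$, the $j$th term of (\ref{eq:tele}) is at least
\[
\tau\Big[\tfrac12\theta^2(\lambda_0^2-1)-\tfrac14\theta^4\|F\|^4(4D^2+3)\Big].
\]
Choose $\theta$, depending only on $F$, so that the bracket is positive. The lemma now follows from (\ref{eq:tele}).
\end{proof}

\begin{lemma}\label{lem:free}
If $\cV=\{0\}$, then $\alpha=H(\rv g_0)$.
\end{lemma}
\begin{proof}
There is $\kappa>0$ such that $\|\partial_vf_j\|_1\ge\kappa|v|$ for all $v$ and $j$. Fix a small $\epsilon$. Choose $N=N(n)$ so that distinct values of $F^N\rv s_n$ are more than $\sqrt k$ apart. Then $\rv o_N$ determines $\rv s_n$, which has entropy $nH(\rv g_0)$ by hypothesis. Also $I(\rv s_n;\rv o_0)\le H(\lfloor\rv o_0\rfloor)+k\log(1/\epsilon)=n\alpha+o(n)$. Therefore
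\begin{equation}\label{eq:hidden}
\sum_{j=1}^NI(\rv s_n;\rv o_j|\rv o^{j-1})\ge n(H(\rv g_0)-\alpha)-o(n).
\end{equation}

The $j$th term is at most $h(\rv\xi_j+\rv\nu_j)$. Bound this by the cross-entropy against the product density whose factors are proportional to $\exp(-\mathrm{dist}(\cdot,[-\frac12,\frac12])/t)$. The result is $2kt+\sqrt{kv_j}/t$. Taking $t=v_j^{1/4}$,
\begin{equation}\label{eq:quarter}
I(\rv s_n;\rv o_j|\rv o^{j-1})\le3k\,v_j^{1/4},
\end{equation}
which also holds trivially if $v_j=0$.

We next show that $v_j$ is rarely large. Put $\rv r=F^N\rv y_n+\rv n$. By data processing and (\ref{eq:budget}),
\[
I(\rv o^N;\rv r)\le I(\rv s_n;\rv r)=\cI(\rv y_{n+N})-\cI(\rv y_N)\le n\alpha .
\]
The difference $F^{-N}\rv r-\rv o_0$ has a second moment bounded uniformly in $n$ and $N$. So $H(\lfloor\rv o_0\rfloor\,|\,\rv r)=O(1)$, and $I(\rv o_0;\rv r)\ge n\alpha-o(n)$. The chain rule gives
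\begin{equation}\label{eq:small}
\sum\nolimits_{j=1}^NI(\rv o_j;\rv r|\rv o^{j-1})=o(n).
\end{equation}

For $1\le j\le N$, multiply $\rv r$ by $F^{j-N}$ and add independent Gaussian noise so that the total noise is again standard. The result $\rv r_j$ is the sum of $F^j\rv s_n=\rv m_j+\epsilon\rv\xi_j$ and a vector with density $f_j$ that is independent of $(\rv s_n,\rv o^N)$. By Taylor's theorem, for $|\xi|\le D$,
\[
\big\|f_j(\cdot-\epsilon\xi)-f_j+\epsilon\,\partial_\xi f_j\big\|_1\le\tfrac12D^2\epsilon^2 .
\]
Let $\hat{\rv\xi}_j=\E[\rv\xi_j|\rv o^j]$, and recall that $\E[\rv\xi_j|\rv o^{j-1}]=0$. Averaging the last display shows that the conditional densities of $\rv r_j$ given $\rv o^j$ and given $\rv o^{j-1}$ are at $L^1$ distance at least $\kappa\epsilon|\hat{\rv\xi}_j|-D^2\epsilon^2$. Moreover, $\rv\xi_j+\rv\nu_j$ is a function of $\rv o^j$ with norm at most $2D$, so
\[
v_j=\E[\rv\xi_j^{\mathrm T}(\rv\xi_j+\rv\nu_j)]=\E[\hat{\rv\xi}_j^{\mathrm T}(\rv\xi_j+\rv\nu_j)]\le2D\,\E|\hat{\rv\xi}_j| .
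\]
Data processing and the inequalities of Pinsker and Jensen now give
\[
\sqrt{2I(\rv o_j;\rv r|\rv o^{j-1})}\ge\frac{\kappa\epsilon v_j}{2D}-D^2\epsilon^2 .
\]
The right side is at least $D^2\epsilon^2$ when $v_j\ge4D^3\epsilon/\kappa$. By (\ref{eq:small}), this happens for only $o(n)$ indices $j\le N$.

Let $i_0\ge0$ be the largest integer with $2^{-i_0}\ge4D^3\epsilon/\kappa$. The indices with $v_j>2^{-i_0}$ contribute $o(n)$ to (\ref{eq:hidden}), by (\ref{eq:quarter}) and $v_j\le D^2$. For each $i\ge i_0$, Lemma~\ref{lem:count} allows at most $C_1n(i+2)$ indices with $2^{-i-1}<v_j\le2^{-i}$. Insert (\ref{eq:quarter}) in (\ref{eq:hidden}), divide by $n$, and let $n\to\infty$. We obtain
\[
H(\rv g_0)-\alpha\le3kC_1\sum\nolimits_{i\ge i_0}(i+2)2^{-i/4}.
\]
As $\epsilon\to0$ we have $i_0\to\infty$, and the right side tends to zero.
\end{proof}

Lemma~\ref{lem:key} follows by induction on $k$, the case $k=0$ being trivial. If $\cV=\{0\}$, apply Lemma~\ref{lem:free}. Otherwise, left eigenvectors of $\bar F$ lift to left eigenvectors of $F$, so the quotient satisfies the hypothesis of Lemma~\ref{lem:key}. Unless the quotient is zero-dimensional, $H(\pi\rv g_0)=H(\rv g_0)$. In either case $\bar\alpha=\min\{H(\rv g_0),\log|\det\bar F|\}$. Lemma~\ref{lem:quot} then gives $\alpha\ge\min\{H(\rv g_0),\log|\det F|\}$.

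\section{Conclusion}
For a plant that is not open-loop stable, the TI prefix constraint changes the stabilization threshold from $R_0$ to $\psi(R_0)$. Fixing the numerical value of each codeword, as in (\ref{eq:affine}), changes it to $\chi(R_0)$ for almost every plant with $R_0>0$. For those plants, the filter and the dither can be discarded without raising the threshold further. Both functions equal $R_0$ from two bits on.

The achievability results guarantee only a finite LQG cost, and that cost may be very large. The static quantizer is shown to exist but is not constructed efficiently. At a prescribed cost we have proved only the lower bound of Corollary~\ref{cor:gamma}. We have also not determined $\Laff$ when $R_*<\min\{R_0,2\}$, or $\Ltab$ when $R_*<R_0$. Even for the golden ratio pole, the exact size of the excess over $\chi(R_0)$ remains open.

\end{document}
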